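# FEASIBLE SELECTIONS AND A SECOND-ORDER CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

For finite-dimensional nonlinear programs with $\mathscr C^2$ data, Rockafellar found a second-order constraint qualification under which the optimal value can be Lipschitz continuous in the right-hand side although the feasible set is not. We show that this condition yields an implicit function theorem. Through every feasible point near the given one there passes a selection of the feasible set mapping that is Hölder continuous with exponent $1/2$, with domain and constant independent of the point. Every $\mathscr C^2$ objective having a constrained local minimum at that point is Lipschitz continuous along the selection. This last property, with uniform constants, characterizes the constraint qualification. An example shows that 2-regularity and the usual index condition for openness, even together, do not provide continuous selections on a common domain. The proof constructs feasible arcs that restore linear independence at a linear rate, by means of a maximum principle for intersections of quadrics.

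*Key words:* Constraint Qualifications, Implicit Functions, Marginal Values, Abnormal Points.

## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $\mathscr C^2$ on $\mathbf R^n$ and a vector $u\in\mathbf R^m$, let $(\mathrm P_u)$ be the problem of minimizing $f_0$ over

$$F(u)=\{x\mid f_i(x)+u_i\le0\ \text{ for }1\le i\le s,\quad f_i(x)+u_i=0\ \text{ for }s<i\le m\}.$$

Its optimal value is $p(u)$ and its solution set is $X(u)$. A *selection* of $F$ on a set $U$ is a mapping $\xi$ with $\xi(u')\in F(u')$ for all $u'\in U$. It *passes through* $(u,x)$ if $\xi(u)=x$.

For $x\in F(u)$, let $I(u,x)$ be the set of active indices. Put $l_0(x,y)=\sum_{i=1}^m y_if_i(x)$ and

$$K_0^1(u,x)=\{y\mid \nabla_xl_0(x,y)=0,\ \ y_i\ge0\text{ for }i\le s,\ \ y_i=0\text{ for }i\notin I(u,x)\}.$$

Following Rockafellar [12], let $\mathcal M(u,x)$ consist of the limits of the subspaces

$$M^k=\{w\mid\nabla f_i(x^k)\cdot w=0\ \text{ for all }i\in I(u,x)\}\tag{1.1}$$

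along sequences $x^k\to x$, and let

$$K_0^2(u,x)=\{y\in K_0^1(u,x)\mid \nabla_x^2l_0(x,y)\text{ is positive semidefinite on some }M\in\mathcal M(u,x)\}.$$

**Theorem 1** (Rockafellar [12, Corollary to Theorem 6]). *Assume that for each $\alpha$ the sets $\{x\in F(u)\mid f_0(x)\le\alpha\}$ are bounded, locally uniformly in $u$. If $p(\bar u)<\infty$ and $K_0^2(\bar u,x)=\{0\}$ for all $x\in X(\bar u)$, then $p$ is Lipschitz continuous near $\bar u$.*

Gauvin [7] had reached this conclusion under the Mangasarian–Fromovitz condition $K_0^1=\{0\}$. In that case there is a simple explanation: by Robinson's theorem [11], a point of $F(u)$ can be moved into $F(u')$ by a step of order $|u'-u|$. No such explanation applies to Theorem 1. The constraint

$$x_1^2+x_2^2-x_3^2-x_4^2+u=0\tag{1.2}$$

has $K_0^2(0,0)=\{0\}$, yet the distance from the origin to $F(u)$ is $|u|^{1/2}$.

We ask whether, under Rockafellar's condition, feasible points can nevertheless be made to follow the parameter continuously, at a cost that is Lipschitz continuous.

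They can. For $x\in F(u)$ put

$$\sigma(u,x)=\min_{|y|=1}\Big[\,|\nabla_xl_0(x,y)|^2+4\sum_{i=1}^sy_i^2\,|f_i(x)+u_i|\,\Big]^{1/2}.$$

This is positive exactly when the active gradients are linearly independent. For $s=0$ it is the modulus of surjectivity of the constraint Jacobian. If $K_0^2(\bar u,\bar x)=\{0\}$, we show that through every feasible pair $(u,x)$ near $(\bar u,\bar x)$ there passes a selection, on a fixed neighborhood of $\bar u$, such that

$$|\xi(u')-\xi(u'')|\le\frac{C\,|u'-u''|}{\sigma(u,x)+|u'-u|^{1/2}+|u''-u|^{1/2}}\qquad(u'\ne u'')\tag{1.3}$$

with a fixed constant $C$ (Theorem 4). For equality constraints the resulting bound on $|\xi(u')-x|$ has the best possible order at every point and every small scale. Every $\mathscr C^2$ objective for which $x$ is locally optimal in $(\mathrm P_u)$ is Lipschitz continuous along $\xi$. Conversely, a uniform bound of this kind forces $K_0^2(\bar u,\bar x)=\{0\}$ (Theorem 5).

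The closest earlier work is the theory of equations at abnormal points. Take $s=0$. Let $Z$ be the kernel of the Jacobian at $\bar x$, let $Y=K_0^1(\bar u,\bar x)$, and define $Q:Z\to Y$ by $y\cdot Q(w)=w\cdot\nabla_x^2l_0(\bar x,y)w$ for $y\in Y$. A zero of $Q$ at which its derivative is surjective gives solutions within $O(|u-\bar u|^{1/2})$ of $\bar x$. For results of this type, including continuous inverses, see Avakov [4], Arutyunov [2, 3], Sussmann [14], Avakov, Arutyunov and Karamzin [5], and the recent extension by Roubal [13]. Two standard hypotheses are *2-regularity*, which makes every nontrivial zero of $Q$ a zero of this kind, and the condition

$$\text{the negative index of }y\cdot Q\text{ is at least }\dim Y\ \text{ for all }0\ne y\in Y,\tag{1.4}$$

which ensures that such a zero exists [1, Chapter 20].

The inverses so obtained are anchored at the reference point. If the construction is repeated at neighboring points, its domain may shrink to nothing. We show in Section 6 that this can be unavoidable, even when 2-regularity and (1.4) both hold. On the other hand, strict inequality in (1.4) implies Rockafellar's condition, because the members of $\mathcal M$ have codimension at most $\dim Y$ in $Z$. To our knowledge, Theorem 4 is new even in that case. It also covers systems for which both standard hypotheses fail.

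The main step is Theorem 3, which provides a feasible arc from every nearby feasible point along which $\sigma$ grows linearly. Along a direction of 2-regularity issuing from $\bar x$ itself, such growth is known; see Gfrerer and Outrata [8, Proposition 2]. The difficulty is that another starting point might be enclosed by singular points. After a reduction to equations in Section 2, we pass in Section 3 to quadratic limits of the constraints and show that their singular zeros have codimension at least three. In Section 4 a maximum principle rules out enclosure. Arcs and selections are constructed in Section 5.

Our constants come from compactness arguments and are not explicit. We do not assert that $\xi$ depends continuously on $(u,x)$, or that Rockafellar's condition is necessary for (1.3) alone. Constraints $f_i(v,x)$ with a general parameter $v$ can be handled as in [12], by treating $v$ as a variable fixed by additional equations.

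## 2. Reduction to equality constraints

For a $\mathscr C^2$ mapping $g:\mathbf R^N\to\mathbf R^m$, denote the Jacobian by $J_g(x)$ and put $H_g(x,y)=\sum_i y_i\nabla^2g_i(x)$. Define

$$\sigma_g(x)=\min_{|y|=1}|J_g(x)^Ty|,\qquad \nu_g(x,y)=\max\{-w\cdot H_g(x,y)w\mid J_g(x)w=0,\ |w|\le1\}.$$

We call $x$ *regular* if $\sigma_g(x)>0$, and *singular* otherwise. Clearly $0\le\nu_g(x,y)\le\|H_g(x,y)\|$. If $g^k\to g$ in $\mathscr C^2$ on bounded sets, then taking cluster points of maximizers gives

$$\limsup_k\nu_{g^k}(x,y)\le\nu_g(x,y).\tag{2.1}$$

We say that $g$ is *qualified* at $\bar x$ if there are a constant $\kappa$ and an open neighborhood $W$ of $\bar x$ such that

$$|y|\le\kappa\big(|J_g(x)^Ty|+\nu_g(x,y)\big)\quad\text{for all }x\in W,\ y\in\mathbf R^m.\tag{2.2}$$

Inequalities are removed by giving each of them a slack variable $z_i$ in the *plane* $\mathbf R^2$. Set

$$g_i(x,z)=f_i(x)+|z_i|^2\quad(i\le s),\qquad g_i(x,z)=f_i(x)\quad(i>s).\tag{2.3}$$

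Then $x\in F(u)$ if and only if $g(x,z)=-u$ for some $z$. For any such $z$ one has $\sigma_g(x,z)=\sigma(u,x)$. A continuous choice is $z_i(u,x)=(|f_i(x)+u_i|^{1/2},0)$.

**Proposition 1.** *If $K_0^2(\bar u,\bar x)=\{0\}$, the mapping (2.3) is qualified at $(\bar x,\bar z)$, where $\bar z=z(\bar u,\bar x)$.*

**Proof.** Otherwise there are $(x^k,z^k)\to(\bar x,\bar z)$ and unit vectors $y^k\to y$ along which both terms on the right of (2.2) tend to zero. The first term gives $\nabla_xl_0(\bar x,y)=0$ and $y_i\bar z_i=0$, so $y_i=0$ for inactive $i$. For $i\le s$, a unit vector in the $z_i$-plane orthogonal to $z_i^k$ lies in the kernel of $J_g(x^k,z^k)$. Hence $-2y_i^k\le\nu_g((x^k,z^k),y^k)\to0$. Thus $y\in K_0^1(\bar u,\bar x)$.

We may assume that the subspaces (1.1) converge to some $M\in\mathcal M(\bar u,\bar x)$. Given $w\in M$, take $w^k\in M^k$ with $w^k\to w$. For $i\le s$, put $v_i^k=0$ if $i\in I(\bar u,\bar x)$, and otherwise

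$$v_i^k=-\big(\nabla f_i(x^k)\cdot w^k\big)\,z_i^k\big/\big(2|z_i^k|^2\big).$$

The vectors $(w^k,v^k)$ are bounded and lie in the kernels of $J_g(x^k,z^k)$. The values on them of the forms $H_g((x^k,z^k),y^k)$ tend to $w\cdot\nabla_x^2l_0(\bar x,y)w$, which is therefore nonnegative. So $0\ne y\in K_0^2(\bar u,\bar x)$, a contradiction. ∎

When $s=0$ the converse is immediate: for $y\in K_0^2$, the right side of (2.2) tends to zero along the associated sequence $x^k$.

We also need a quantitative form of the multiplier rule in [12, Theorem 7]. Its proof is the usual penalty argument.

**Proposition 2.** *Suppose (2.2) holds and $x\in W$ locally minimizes a $\mathscr C^2$ function $\varphi$ on the level set of $g$ through $x$. Then there is a vector $y$ with*

$$\nabla\varphi(x)+J_g(x)^Ty=0,\qquad|y|\le\kappa\big(|\nabla\varphi(x)|+\|\nabla^2\varphi(x)\|\big).$$

**Proof.** Let $\psi=\varphi+|\cdot-x|^4$, and let $x^k$ minimize $\psi+\frac k2|g-g(x)|^2$ over a small closed ball about $x$. Then $x^k\to x$. With $y^k=k(g(x^k)-g(x))$, the unconstrained optimality conditions give, for large $k$,

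$$J_g(x^k)^Ty^k=-\nabla\psi(x^k),\qquad\nu_g(x^k,y^k)\le\|\nabla^2\psi(x^k)\|.$$

By (2.2) the sequence $y^k$ is bounded, and any cluster point will serve. ∎

## 3. Quadratic models and singular points

Let $P:\mathbf R^N\to\mathbf R^m$ be a polynomial mapping of degree at most two with $P(0)=0$. Write $H_P(y)$ for the constant Hessian of $y\cdot P$. We call $P$ a *model* if $y\cdot P$ vanishes identically only for $y=0$, and if for some $\Lambda\ge1$

$$\|H_P(y)\|\le\Lambda\,\nu_P(w,y)\quad\text{for all }w\text{ and }y.\tag{3.1}$$

A model is qualified at every point, because $|J_P(w)^Ty|+\|H_P(y)\|$ is continuous and is positive for $y\ne0$.

Models arise by magnification. The scaling below accommodates singular values that tend to zero at different rates.

**Proposition 3.** *Suppose (2.2) holds, $x^k\to\bar x$ and $t_k\to0^+$. With $J_k=J_g(x^k)$, put*

$$B_k=t_k(J_kJ_k^T+t_k^2I)^{-1/2},\qquad g^k(w)=t_k^{-2}B_k\big[g(x^k+t_kw)-g(x^k)\big].$$

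*Along a subsequence, $B_k$ converges to a matrix $B$, and $g^k$ converges in $\mathscr C^2$ on bounded sets to a model $P$. With $A=J_P(0)$ one has*

$$H_P(y)=H_g(\bar x,By),\qquad AA^T+B^2=I,\qquad|By|\le\kappa\|H_P(y)\|.\tag{3.2}$$

**Proof.** Differentiation gives

$$t_kJ_{g^k}(w)^Ty=J_g(x^k+t_kw)^TB_ky,\qquad H_{g^k}(w,y)=H_g(x^k+t_kw,B_ky).\tag{3.3}$$

The matrices $A_k=J_{g^k}(0)$ satisfy $A_kA_k^T+B_k^2=I$, so we may assume $A_k\to A$ and $B_k\to B$. The convergence of $g^k$ and the first two relations in (3.2) follow.

Since $B_k$ is invertible, $J_{g^k}(w)$ and $J_g(x^k+t_kw)$ have the same kernel. Applying (2.2) to $B_ky$, we get for large $k$

$$|B_ky|\le\kappa\big(t_k|J_{g^k}(w)^Ty|+\nu_{g^k}(w,y)\big).$$

By (2.1), $|By|\le\kappa\,\nu_P(w,y)$ for all $w$. This proves the last relation in (3.2). It also proves (3.1), since $\|H_P(y)\|$ is bounded by a multiple of $|By|$. Finally, if $y\cdot P\equiv0$, then $A^Ty=0$ and $By=0$, so $y=0$. ∎

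We shall use the following facts about semialgebraic sets [6, Chapters 2 and 9]. The class is closed under first-order definitions and under passage to connected components. A nonempty member has a *manifold point*, near which it is a $\mathscr C^\infty$ submanifold. Its dimension equals its Hausdorff dimension, and any semialgebraic function on it has a point of continuity.

**Proposition 4.** *Every model has a regular zero.*

**Proof.** Let $w$ be a manifold point of $P^{-1}(0)$, with tangent space $T$. Each vector normal to $T$ is the gradient at $w$ of a smooth function vanishing on $P^{-1}(0)$ near $w$. By Proposition 2 it lies in the range of $J_P(w)^T$. Hence $\ker J_P(w)\subset T$.

Suppose $J_P(w)^Ty=0$. Then $y\cdot P(w')=\frac12(w'-w)\cdot H_P(y)(w'-w)$ for all $w'$. As this vanishes on $P^{-1}(0)$, the form $H_P(y)$ vanishes on $T$. So $\nu_P(w,y)=0$, and (3.1) gives $H_P(y)=0$. Therefore $y\cdot P\equiv0$ and $y=0$. ∎

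**Theorem 2.** *Let $g:\mathbf R^N\to\mathbf R^m$ be qualified at each point of an open set $W$. Then regular points are dense in $W$. In each level set of $g$, the singular points belonging to $W$ are covered by countably many $\mathscr C^1$ submanifolds of dimension at most $N-m-3$. There are no singular points in $W$ if this number is negative.*

**Proof.** Let $x\in W$ be singular, and put $Z=\ker J_g(x)$ and $Y=\ker J_g(x)^T$. Apply Proposition 3 with $x^k=x$. Then $B$ is the orthogonal projection on $Y$, and $A$ has kernel $Z$ and range $Y^\perp$. Let $w$ be a regular zero of the resulting model. By (3.3), $x+t_kw$ is regular for $g$ when $k$ is large. This proves density.

The subspace

$$M=\ker J_P(w)=\{v\in Z\mid v\cdot H_g(x,y)w=0\text{ for all }y\in Y\}$$

has dimension $N-m$, and it contains $w$ because $P(w)=0$. It also contains

$$R=\{v\in Z\mid v\cdot H_g(x,y)v'=0\text{ for all }v'\in Z,\ y\in Y\}.$$

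We have $w\notin R$, since otherwise $M=Z$, whereas $\dim Z>N-m$. Fix $0\ne y\in Y$. By (3.2), $H_P(y)=H_g(x,y)\ne0$. By (3.1) applied to $\pm y$, this form takes both signs on $M$. The null space of its restriction to $M$ contains $R+\mathbf Rw$. Hence

$$\dim R\le N-m-3.$$

Write $J_g(x')$ in blocks $J_{ab}$, as a map from $Z^\perp\oplus Z$ to $Y^\perp\oplus Y$. At $x$, the block $J_{11}$ is invertible and the others vanish. For $x'$ near $x$, the rank of $J_g(x')$ equals that of $J_g(x)$ exactly when

$$\Sigma(x'):=J_{22}-J_{21}J_{11}^{-1}J_{12}=0.$$

The derivative at $x$ of the $\mathscr C^1$ mapping $(g,\Sigma)$ has kernel $R$. Choose $N-\dim R$ of its components with independent gradients. Their common level set through $x$ is locally a $\mathscr C^1$ submanifold of dimension $\dim R$. It contains all nearby points having the same value of $g$ and the same rank as $x$. For each rank, countably many such neighborhoods suffice. ∎

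The constraint (1.2) shows that the number three cannot be increased.

**Remark.** It follows that for equality constraints with $n-m\le2$, the condition $K_0^2=\{0\}$ is just linear independence. In particular it does not hold in the three-variable example [12, (5.29)], contrary to what is stated there. For $f_1=x_1^2-x_2^2-x_3^2$, the multiplier $y=-1$ and the subspace $\{w_1=0\}$ violate it.

## 4. A maximum principle for regular zeros

Fix a model $P$ and a connected component $\Omega$ of its set of regular zeros. This is a semialgebraic manifold of dimension $d=N-m$. Our aim is to show that within $\Omega$ one can reach points where first derivatives dominate second derivatives by any desired factor.

**Proposition 5.** *For every $b>0$ there is a point $w\in\Omega$ with*

$$|J_P(w)^Ty|>b\,\|H_P(y)\|\quad\text{for all }y\ne0.$$

This is trivial if $P$ is linear. Otherwise (3.1) forces $d\ge1$, which we now assume. For a symmetric matrix $H$ with eigenvalues $\lambda_1\le\dots\le\lambda_N$, put

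$$G(H)=\lambda_d(H)+\Lambda\lambda_1(H).$$

Say that a closed set $E$ *obeys the maximum principle* at $w\in E$ if $G(\nabla^2\varphi(w))\le0$ for every $\mathscr C^2$ function $\varphi$ with a local maximum relative to $E$ at $w$. It is enough to test quadratic polynomials with a strict local maximum: replace $\varphi$ by its Taylor polynomial minus a small multiple of $|\cdot-w|^2$.

The definition is patterned on White's description of minimal varieties by test functions [15]. The next proof uses a fractional power of a distance function as a barrier, a familiar device for removable singularities; compare Harvey and Lawson [9].

**Proposition 6.** *The set $E=\operatorname{cl}\Omega$ obeys the maximum principle at all of its points.*

**Proof.** Suppose first that $\varphi$ has a local maximum on $E$ at $w\in\Omega$. The classical multiplier rule gives $y$ with $\nabla^2\varphi(w)\le H_P(y)$ on the $d$-dimensional space $\ker J_P(w)$. Thus

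$$\lambda_d(\nabla^2\varphi(w))\le\|H_P(y)\|,\qquad\lambda_1(\nabla^2\varphi(w))\le-\|H_P(y)\|/\Lambda,$$

the latter by (3.1). So the principle holds at $w$.

The set $S_0$ of points where it fails therefore consists of singular zeros. It is semialgebraic, since quadratic test functions suffice. Suppose $S_0\neq\emptyset$. Choose an open ball in which $S_0$ is a nonempty $\mathscr C^\infty$ submanifold $S$. By Theorem 2 its dimension $j$ is at most $d-3$. Let $\rho$ be the distance to $S$.

We first find a point of $S$ that $\Omega$ approaches perpendicularly. For $w\in S$ put

$$\delta(w)=\inf\big(\{1\}\cup\{|w'-w|\mid w'\in\Omega,\ |w'-w|=\rho(w')\}\big).$$

This function is semialgebraic. Fix a point $w\in S$ where it is continuous. There are points $w^k\in\Omega$ tending to $w$. For large $k$ they have nearest points $\pi^k\in S$, with $\pi^k\to w$ and $\delta(\pi^k)\to0$. Hence $\delta(w)=0$. In other words,

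$$\rho(w')=|w'-w|>0\quad\text{for points }w'\in\Omega\text{ arbitrarily near }w.\tag{4.1}$$

Since $w\in S_0$, there is a quadratic $\varphi$, with Hessian $H$ and $G(H)>0$, whose maximum over $E\cap D$ is attained only at $w$. Here $D$ is a small closed ball about $w$. Fix $0<\theta<1/(8\Lambda)$. For $\eta>0$, let $w_\eta$ maximize $\varphi+\eta\rho^{1-\theta}$ over $E\cap D$.

By (4.1) and the Lipschitz continuity of $\varphi$ on $D$, the maximum exceeds $\varphi(w)$. Hence $\rho(w_\eta)>0$. Also $w_\eta\to w$ as $\eta\to0$. For small $\eta$, then, $\rho$ is smooth near $w_\eta$ and the maximum principle holds there. It gives $G(H+\beta T)\le0$, where, evaluating at $w_\eta$,

$$\beta=\eta(1-\theta)\rho^{-1-\theta},\qquad T=\nabla^2(\tfrac12\rho^2)-(1+\theta)\nabla\rho\,\nabla\rho^T.$$

As $\eta\to0$, the matrix $\nabla^2(\frac12\rho^2)$ tends to the projection on the normal space of $S$ at $w$, and the unit vector $\nabla\rho$ approaches that space. The eigenvalues of $T$ thus tend to $-\theta$ (once), $0$ ($j$ times) and $1$ (all the others). Since $d\ge j+2$, for small $\eta$ we have $\lambda_1(T)\ge-2\theta$ and $\lambda_d(T)\ge\frac12$.

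Weyl's inequalities bound $\lambda_i(H+\beta T)$ below by both $\lambda_i(H)+\beta\lambda_1(T)$ and $\beta\lambda_i(T)-\|H\|$. They yield, respectively,

$$G(H)\le2\theta(1+\Lambda)\beta,\qquad\tfrac14\beta\le(\tfrac12-2\theta\Lambda)\beta\le(1+\Lambda)\|H\|.$$

So $G(H)\le8\theta(1+\Lambda)^2\|H\|$. As $\theta$ can be arbitrarily small, this contradicts $G(H)>0$. ∎

**Proof of Proposition 5.** Let $\Pi_0$ be the orthogonal projection on $\{y\mid H_P(y)=0\}$, and let $\Pi_1=I-\Pi_0$. Then $\Pi_0P$ is linear. Put

$$P^t(w)=(t^{-1}\Pi_0+t^{-2}\Pi_1)P(tw).$$

These mappings have the same Hessians as $P$, and $\nu_{P^t}(w,y)=\nu_P(tw,y)$. As $t\to\infty$ they converge to a polynomial mapping $P^\infty$, which satisfies (3.1) by (2.1). If $y\cdot P^\infty\equiv0$, then $H_P(y)=0$, so $y\cdot P=y\cdot P^\infty$ and $y=0$. Thus $P^\infty$ is a model.

Consider the recession cone

$$0^+E=\{\lim_k w^k/t_k\mid w^k\in\Omega,\ t_k\to\infty\}.$$

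It is nonempty, closed and semialgebraic, and $P^\infty$ vanishes on it.

It also obeys the maximum principle everywhere. Indeed, suppose that $v=\lim w^k/t_k$ is the only maximizer of $\varphi$ over $0^+E\cap D$, where $D$ is a closed ball about $v$. Every cluster point of maximizers of $\varphi$ over $(t_k^{-1}E)\cap D$ lies in $0^+E\cap D$ and has value at least $\varphi(v)$. These maximizers therefore converge to $v$. Proposition 6 applies to $t_k^{-1}E$ by the homogeneity of $G$, and $G(\nabla^2\varphi(v))\le0$ follows by continuity.

At a manifold point of $0^+E$, test the principle with half the squared distance to that set. If the local dimension were less than $d$, we would get $G\ge1$. Hence $\dim0^+E\ge d$. By Theorem 2, $0^+E$ must contain a regular zero $v=\lim w^k/t_k$ of $P^\infty$. For large $k$ and all $y$,

$$|J_P(w^k)^Ty|=\big|J_{P^{t_k}}(w^k/t_k)^T(\Pi_0y+t_k\Pi_1y)\big|\ge\tfrac12\sigma_{P^\infty}(v)\,|\Pi_0y+t_k\Pi_1y|.$$

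Since $\|H_P(y)\|$ is bounded by a multiple of $|\Pi_1y|$, we may take $w=w^k$ with $k$ large. ∎

## 5. Feasible arcs and selections

The arcs in the next theorem move away from the singular points in the way that arcs in a John domain [10] move away from the boundary.

**Theorem 3.** *Suppose $\bar x\in F(\bar u)$ and $K_0^2(\bar u,\bar x)=\{0\}$. There are $\epsilon,c>0$ such that, for every $(u,x)$ near $(\bar u,\bar x)$ with $x\in F(u)$, some 1-Lipschitz arc $\gamma:[0,\epsilon]\to F(u)$ satisfies $\gamma(0)=x$ and*

$$\sigma(u,\gamma(t))\ge c\,\big(\sigma(u,x)+t\big)\quad\text{for }0\le t\le\epsilon.$$

**Proof.** Let $g$ be any mapping qualified at a point $\bar x$. We find $\epsilon,c>0$ such that every $x$ with $|x-\bar x|<\epsilon$ starts a 1-Lipschitz arc on $[0,\epsilon]$ with

$$g(\gamma(t))=g(x),\qquad\sigma_g(\gamma(t))\ge c\,(\sigma_g(x)+t).\tag{5.1}$$

The theorem then follows from Proposition 1 by discarding the slack variables. If $\bar x$ is regular, constant arcs suffice. Assume therefore that $\sigma_g(\bar x)=0$.

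We claim that some $\Gamma\ge1$ has the following property. Each regular $x$ with $|x-\bar x|\le1/\Gamma$ can be joined within its level set to a point $x'$ with $\sigma_g(x')=2\sigma_g(x)$, by an arc of length at most $\Gamma\sigma_g(x)$ on which $\sigma_g\ge\sigma_g(x)/\Gamma$.

Suppose not, and let $x^k$ be a counterexample for $\Gamma=k$. Apply Proposition 3 with $t_k=\sigma_g(x^k)\to0$. Here $\|B_k\|^2=\frac12$, so $0$ is a regular zero of $P$ by (3.2). Proposition 5 and (3.2) give a smooth path $\omega:[0,1]\to\mathbf R^N$ of regular zeros with $\omega(0)=0$ and

$$|J_P(\omega(1))^Ty|>2|By|\quad\text{for all }|y|=1.\tag{5.2}$$

For large $k$, the classical implicit function theorem gives a unique small solution $\eta_k(\tau)$ of

$$g^k\big(\omega(\tau)+J_P(\omega(\tau))^T\eta\big)=0,$$

with $\eta_k(0)=0$ and $\eta_k\to0$ in $\mathscr C^1[0,1]$. We thereby obtain paths $\omega_k$ of zeros of $g^k$ that start at $0$ and converge to $\omega$ in $\mathscr C^1$.

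The arc $x^k+t_k\omega_k$ lies in the level set through $x^k$ and has length $O(t_k)$. By (3.3),

$$\frac{\sigma_g(x^k+t_kw)}{t_k}=\min_{|y|=1}\frac{|J_{g^k}(w)^Ty|}{|B_ky|}.$$

For large $k$ this ratio is bounded away from zero along $\omega_k$, uniformly in $k$. By (5.2) it exceeds $2$ at the endpoint. Stopping the arc when the ratio first equals $2$, we contradict the choice of $x^k$. The claim is proved.

Choose $\epsilon\le1/(2\Gamma)$ so that $g$ is qualified throughout the open $\epsilon$-ball about $\bar x$. Let $x$ be a regular point of that ball, and put $\sigma_0=\sigma_g(x)$. Apply the claim repeatedly, traversing the $j$th arc at speed at most one during the interval

$$\Gamma(2^j-1)\sigma_0\le t\le\Gamma(2^{j+1}-1)\sigma_0,\qquad j=0,1,\dots.$$

Up to time $\epsilon$ we remain within $1/\Gamma$ of $\bar x$, so the process can be continued that long. On the $j$th interval,

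$$\sigma_g(\gamma(t))\ge2^j\sigma_0/\Gamma\ge(\sigma_0+t)/(2\Gamma^2).$$

This is (5.1) with $c=1/(2\Gamma^2)$.

A singular point $x$ of the ball is a limit of regular points, by Theorem 2. A subsequence of their arcs converges uniformly, and the limit satisfies (5.1) for $x$. ∎

**Theorem 4.** *Suppose $\bar x\in F(\bar u)$ and $K_0^2(\bar u,\bar x)=\{0\}$. There are open neighborhoods $U$ of $\bar u$ and $V$ of $\bar x$, and a constant $C$, with the following property. Through every $(u,x)$ with $u\in U$ and $x\in F(u)\cap V$ there passes a selection $\xi$ of $F$ on $U$ satisfying (1.3). In particular,*

$$|\xi(u')-\xi(u'')|\le C|u'-u''|^{1/2}\quad\text{for all }u',u''\in U.$$

**Proof.** We again work with a mapping $g$ qualified at $\bar x$, and with the arcs (5.1). The plan is to follow such an arc until the ordinary inverse function theorem can absorb the perturbation.

Let $L$ bound the operator norms of the first and second derivatives of $g$ within distance $2\epsilon+1$ of $\bar x$. Consider a regular point $a$ with $|a-\bar x|<2\epsilon$. Write $\sigma=\sigma_g(a)$, $J=J_g(a)$ and $J^+=J^T(JJ^T)^{-1}$, so that $\|J^+\|=1/\sigma$. If $|h|<\sigma^2/(8L)$, the mapping

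$$\Phi(v)=J^+\big[h-g(a+v)+g(a)+Jv\big]$$

takes the ball $|v|\le\sigma/(4L)$ into its interior and has Lipschitz constant $\frac14$ there. Its fixed point $v(a,h)$ is of class $\mathscr C^1$ and satisfies

$$g(a+v(a,h))=g(a)+h,\qquad|v(a,h)|\le4|h|/(3\sigma).\tag{5.3}$$

The bracket in $\Phi$ has norm at most $\sigma^2/(4L)$, and its derivative in $a$ has norm at most $2L|v|\le\sigma/2$. The identity

$$dJ^+=-J^+(dJ)J^++(I-J^+J)(dJ)^T(JJ^T)^{-1}$$

bounds the derivative of $J^+$ in $a$ by $2L/\sigma^2$. Hence $\|D_a\Phi\|\le1$, and

$$\|D_av\|\le\tfrac43,\qquad\|D_hv\|\le4/(3\sigma).\tag{5.4}$$

Now let $\gamma$ be the arc from $x$, and put $\mu=9L/c^2$. For $0<|h|<\epsilon^2/\mu$ define

$$r(h)=\big(\sigma_g(x)^2+\mu|h|\big)^{1/2},\qquad a(h)=\gamma\big(r(h)-\sigma_g(x)\big),\qquad\zeta(h)=a(h)+v(a(h),h).$$

This is legitimate because $0\le r(h)-\sigma_g(x)<\epsilon$ and $\sigma_g(a(h))^2\ge c^2r(h)^2\ge9L|h|$. Set $\zeta(0)=x$. By (5.1) and (5.3), $\zeta$ is continuous and $g(\zeta(h))=g(x)+h$. Since $|\nabla r|=\mu/(2r)$, it follows from (5.4) that the local Lipschitz modulus of $\zeta$ at $h\ne0$ is at most $C_1/r(h)$. Here $C_1$ depends only on $c$ and $L$.

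Let $h'\neq h''$ and $|h''|\le|h'|$. Put $q=|h''-h'|/|h'|\le2$ and $h_\tau=h'+\tau(h''-h')$ for $0\le\tau\le1$. Then $|h_\tau|\ge|1-\tau q|\,|h'|$ and $|1-\tau q|\le1$, so $r(h_\tau)\ge|1-\tau q|^{1/2}r(h')$. As $\int_0^1|1-\tau q|^{-1/2}\,d\tau\le4$, integration along the segment gives

$$|\zeta(h')-\zeta(h'')|\le4C_1|h'-h''|/r(h').\tag{5.5}$$

Finally, apply this to the mapping (2.3), starting from $(x,z(u,x))$, and put $\tilde\xi(u')=\zeta(u-u')$. If $U$ and $V$ are small enough, $\tilde\xi$ is defined on all of $U$, and $g(\tilde\xi(u'))=-u'$. By (5.5), $\tilde\xi$ satisfies (1.3). Its $x$-component is the required selection. ∎

**Remark.** Suppose $s=0$, and let the unit vector $y$ attain the minimum defining $\sigma=\sigma(u,x)$. For $t>0$, every $x'\in F(u+ty)$ within distance one of $x$ satisfies $t\le\sigma|x'-x|+\frac12L|x'-x|^2$. Hence

$$|x'-x|\ge t\big/\big(\sigma+(Lt)^{1/2}\big).$$

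Thus (1.3), with $u''=u$, cannot be improved beyond the constant.

## 6. Marginal values and other second-order conditions

We return to the objective function. Let $D$ be the closed unit ball about $\bar x$, and put $\|f_0\|=\max_D\big(|\nabla f_0|+\|\nabla^2f_0\|\big)$.

**Theorem 5.** *For $\bar x\in F(\bar u)$, the following are equivalent.*

(a) *$K_0^2(\bar u,\bar x)=\{0\}$.*

(b) *There are open neighborhoods $U$ of $\bar u$ and $V$ of $\bar x$, and a constant $C$, such that through every $(u,x)$ with $u\in U$ and $x\in F(u)\cap V$ there passes a continuous selection $\xi:U\to D$ with this property: for every $\mathscr C^2$ objective $f_0$ for which $x$ is locally optimal in $(\mathrm P_u)$, the function $f_0\circ\xi$ has Lipschitz constant $C\|f_0\|$ on $U$.*

(c) *There are open neighborhoods $U$ of $\bar u$ and $V$ of $\bar x$, and a constant $C$, such that whenever $u\in U$, $a\in V$, and $x\in V$ is locally optimal in $(\mathrm P_u)$ for $f_0=\frac12|\cdot-a|^2$, some continuous selection through $(u,x)$, defined near $u$, satisfies*

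$$f_0(\xi(u'))\le f_0(x)+C|u'-u|.$$

*When these hold, the selections in* (b) *can be chosen to satisfy (1.3) as well.*

**Proof.** Assume (a), and take $\tilde\xi$ and $\xi$ from the proof of Theorem 4. Shrink $U$ and $V$ so that $\xi$ always has values in $D$, and so that $\tilde x=(x,z(u,x))$ lies in the neighborhood where (2.2) holds.

If $x$ is locally optimal, then $\tilde x$ locally minimizes $f_0$ on its level set of $g$. Proposition 2 gives $y$ with $|y|\le\kappa\|f_0\|$ such that $\ell=f_0+y\cdot g$ is stationary at $\tilde x$. On $D\times\mathbf R^{2s}$ the Hessian of $\ell$ is bounded by $C_2\|f_0\|$, with $C_2$ fixed. Therefore

$$|\ell(\tilde\xi(u'))-\ell(\tilde\xi(u''))|\le C_2\|f_0\|\big(|\tilde\xi(u')-\tilde x|+|\tilde\xi(u'')-\tilde x|\big)\,|\tilde\xi(u')-\tilde\xi(u'')|.$$

By (1.3), the sum in parentheses is at most a constant times $|u'-u|^{1/2}+|u''-u|^{1/2}$. A second use of (1.3) bounds the right side by a constant times $\|f_0\|\,|u'-u''|$. Since $f_0(\xi(u'))=\ell(\tilde\xi(u'))+y\cdot u'$, we obtain (b).

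Clearly (b) implies (c).

Assume (c), and suppose $y\in K_0^2(\bar u,\bar x)$ has $|y|=1$. Let $x^k\to\bar x$ and $M^k\to M$ be associated with $y$ as in (1.1), and let $I=I(\bar u,\bar x)$. Put $u_i^k=-f_i(x^k)$ for $i\in I$, and $u_i^k=\bar u_i$ otherwise. Form $y^k$ from $y$ by adding $1/k$ to each $y_i$ with $i\in I$, $i\le s$. Fix $r>C$ and set

$$a=x^k+r\nabla_xl_0(x^k,y^k),\qquad f_0=\tfrac12|\cdot-a|^2.$$

Take $k$ so large that $u^k\in U$, $a\in V$, $x^k\in F(u^k)\cap V$, and the Hessian of $f_0+rl_0(\cdot,y^k)$ at $x^k$ is positive definite on $M^k$. The gradient of this function vanishes at $x^k$. With $e_i(x')=f_i(x')-f_i(x^k)$, it follows that for large $b$ the function

$$f_0+\sum_{i\in I}\big(ry_i^ke_i+be_i^2\big)$$

has a local minimum at $x^k$.

If $x'\in F(u^k+h)$, then $e_i(x')\le-h_i$ for $i\in I$, with equality for $i>s$. For $i\in I$ with $i\le s$, the function $e\mapsto ry_i^ke+be^2$ is increasing near zero. Consequently

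$$f_0(x')\ge f_0(x^k)+r\,y^k\cdot h-b|h|^2$$

for small $h$ and all $x'\in F(u^k+h)$ near $x^k$. Taking $h=0$ shows that $x^k$ is locally optimal. Now use the selection in (c) with $h=ty^k$ and $t\to0^+$. This gives $r|y^k|\le C$, which is impossible because $|y^k|\ge1$. ∎

Theorem 1 now has an explanation in terms of feasible points.

**Corollary.** *Under the hypotheses of Theorem 1, there is a neighborhood of $\bar u$ on which $p$ is the pointwise minimum of functions $f_0\circ\xi$ having a common Lipschitz constant. The mappings $\xi$ are selections of $F$ having a common Hölder constant for the exponent $1/2$.*

**Proof.** Cover the compact set $X(\bar u)$ by finitely many neighborhoods $V$ from Theorem 5(b). A selection through one optimal solution shows that $p$ is upper semicontinuous at $\bar u$. By the boundedness assumption, $X(u)$ is then nonempty and contained in the union of these neighborhoods for $u$ near $\bar u$. For each such $u$, take the selection through a point of $X(u)$. ∎

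We finish by comparing Rockafellar's condition with 2-regularity and the index condition (1.4). The first example satisfies his condition and neither of the others.

**Example 1.** Let $g(A_1,A_2)=A_1A_2$, where $A_1$ is $j\times r$, $A_2$ is $r\times j$, and $r\ge2j$. Given a nonzero $j\times j$ multiplier matrix $y$, let $y_{ab}$ be an entry of largest absolute value. With $e_a,e_b$ denoting coordinate vectors, consider the directions

$$\dot A_1=e_av^T,\qquad\dot A_2=-(\operatorname{sign}y_{ab})\,ve_b^T,\qquad v\in\mathbf R^r.$$

The matrix $\dot A_1A_2+A_1\dot A_2$ is supported in row $a$ and column $b$. Its vanishing imposes at most $2j-1$ linear conditions, so it vanishes for some unit $v$. The Hessian form of $y\cdot g$ has the value $-2|y_{ab}|$ in this direction, whose squared length is $2$. Thus $\nu_g\ge|y|/j$ everywhere, and Theorem 4 applies.

Estimate (1.3) is invariant under the natural scaling of $g$. Rescaling and the Arzelà–Ascoli theorem therefore give a global statement. Every factorization of a $j\times j$ matrix with inner dimension $r$ extends to a factorization of all $j\times j$ matrices that is Hölder continuous with exponent $1/2$, with a constant depending only on $j$ and $r$.

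At the origin the corank is $j^2$, while a multiplier of rank one has index $r$. So (1.4) fails when $2j\le r<j^2$. Two-regularity also fails then, since $(A_1,0)$ is a singular zero when $A_1$ has rank one.

The second example shows that the two standard conditions together cannot replace Rockafellar's in Theorem 4.

**Example 2.** Define $f:\mathbf C^2\times\mathbf R^2\to\mathbf C\times\mathbf R^2$, a system of four real equations in six variables, by

$$f(a,b,\alpha,\beta)=(a\bar b+\alpha b+\beta\bar a,\ \alpha,\ \beta),$$

where the bar denotes complex conjugation. At the origin the corank is $2$ and $Q(a,b)=2a\bar b$. The derivative of $Q$ is surjective away from zero, and each form $y\cdot Q$ with $y\ne0$ has index $2$. Thus $f$ is 2-regular and satisfies (1.4).

Nevertheless, let $U$ be any open ball about the origin, and let $(0,t,0)\in U$ with $t>0$. *There is no continuous right inverse of $f$ on $U$ that takes $(0,t,0)$ to $(0,0,t,0)$.*

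Suppose there were one. Its components $a$ and $b$ would be continuous functions of $(h,\alpha,\beta)\in U$ with

$$h=a\bar b+\alpha b+\beta\bar a.$$

We follow their winding numbers about zero as $h$ goes once round a small circle centered at zero.

At $(\alpha,\beta)=(t,0)$ we have $|a|<t$ on the circle. So $b\ne0$ and $|a\bar b|<|tb|$, and $b$ has winding number $1$. As long as $\beta=0$, the relation $h\ne0$ forces $b\ne0$. Hence $b$ still has winding number $1$ at $(\alpha,\beta)=(0,0)$. There $h=a\bar b$, so $a$ has winding number $2$. As long as $\alpha=0$, the relation $h\neq0$ forces $a\ne0$. Hence $a$ has winding number $2$ at $(\alpha,\beta)=(0,t)$, on arbitrarily small circles.

At these last parameter values $h=T_ba$, where $T_b$ is the real-linear map $a\mapsto a\bar b+t\bar a$. Let $b_0$ be the value of $b$ at $h=0$. Since $T_{b_0}\ne0$, we can choose $e\in\mathbf C$ with $v=T_{b_0}e\ne0$. On a small enough circle, the real inner product $v\cdot T_be$ is positive. So $v\cdot h>0$ when $a$ is a positive multiple of $e$, and $v\cdot h<0$ when $a$ is a negative multiple of $e$.

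A loop of winding number $2$ meets these two rays alternately at four points in cyclic order. But $v\cdot h$ changes sign only twice on the circle. This is the desired contradiction.

Rockafellar's condition detects the obstruction. At the points $(a,0,0,0)$ with $a\ne0$, the kernel of the Jacobian is the $a$-plane. That plane therefore belongs to $\mathcal M(0,0)$, and all the Hessian forms vanish on it. Thus Theorem 4 holds whenever every index exceeds the corank, and can fail when the indices equal the corank.
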